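# A Short Proof of the Error Bounds for Universal Empirical Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite-sample guarantees of Haskell, Jain, Sharma and Yu for empirical value learning (EVL) in continuous state MDPs. The weights fitted to $J$ random basis functions lie in a cube, and rounding them at random to a vertex costs no more than sampling the basis did. Only $2^J$ functions then need to be controlled, so Hoeffding's inequality and union bounds replace pseudo-dimension, packing bounds, stochastic dominance and mixing times. We keep the original constants and need fewer sampled states. We also show that the printed theorem is false for confidence levels below $1-e^{-1/2}$ and for extremely large action sets, and we prove corrected statements there.

## I. Introduction

EVL [1] is value iteration with three approximations: states are sampled, expectations are simulated, and a function is fitted on a random basis. Its main guarantee [1, Theorem 1] bounds the $\mathcal L_2$ error of the last iterate. Two companion theorems treat the $\mathcal L_1$ error and, for a kernel variant, the supremum norm.

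The proof in [1] controls one iteration through a random feature lemma, a uniform law of large numbers, pseudo-dimension and Haussler's packing bound. It then dominates the error process by a Markov chain, finds the stationary law of the chain, and bounds its mixing time. In this paper, one iteration is controlled by rounding weights to signs, and the iterations are combined by a union bound over the last few.

The closest earlier analysis is that of Munos and Szepesvári [2], which already uses a union bound over iterations, together with empirical covering numbers. Rahimi and Recht [3] analyze a single random feature fit by Rademacher complexity, and we use their approximant. Dominating chains come from [4] and are developed in [5]. The recent analysis [6] uses supremum norm covers. Here the standard such cover has logarithmic size $J\log(C/\varepsilon)$, which the sample sizes of [1] cannot afford when the weight bound $C$ is large.

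Our tools have precedents. The rounding is a form of Maurey's method [7], and randomized rounding is used for margin bounds in [8]. Error propagation is due to Munos [9], and one auxiliary policy per step is used in [10]. Lemma 5(i) is the geometric mean rule for dependent p-values [11]. Appendix A uses support functions of random sets as in [12]. The regression estimate in Appendix B is that of Smale and Zhou [13], [14], reproved for completeness.

The main contribution is the proof in Section IV, which needs no concentration result other than Hoeffding's. A second contribution concerns a step that [1] omits: it treats the iterates as members of the limiting function class, which they need not be. Appendix A supplies that step, and only there do we use symmetrization.

Section II fixes notation, Section III states the results, and Section IV proves them. Section V shows that corrections to the printed statements are necessary.

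## II. Preliminaries

The MDP has a compact state space $\mathbb S\subset\mathbb R^d$, a finite action set $\mathbb A$, a transition law $Q$, a measurable cost with $|c|\le c_{\max}$, and a discount factor $\gamma\in(0,1)$. Write
$$V=\frac{c_{\max}}{1-\gamma},\qquad Q_av(s)=\int v\,dQ(\cdot|s,a),\qquad Tv=\min_a\{c(\cdot,a)+\gamma Q_av\}.$$
The optimal value function satisfies $Tv^*=v^*$ and $|v^*|\le V$. If $|v|\le V$, then $|Tv|\le V$. A policy $\pi$ has transition kernel $Q^\pi$. For function classes, put
$$d_{p,\mu}(\mathcal G,\mathcal F)=\sup_{g\in\mathcal G}\inf_{f\in\mathcal F}\|f-g\|_{p,\mu}.$$
Logarithms are natural, and minimizers are chosen measurably.

We use Hoeffding's inequality [15, Theorem 1]. Let $\bar X$ be the average of $n$ independent $[0,1]$-valued variables, and let $m=\mathbb E\bar X$. Then $\Pr\{\bar X\ge x\}$ for $x\ge m$, and $\Pr\{\bar X\le x\}$ for $x\le m$, are at most $e^{-n\,\mathrm{kl}(x,m)}$, where
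$$\mathrm{kl}(x,m)=x\log\frac xm+(1-x)\log\frac{1-x}{1-m}\ge2(x-m)^2 .$$
In particular, for variables in an interval of length $b$,
$$\Pr\{|\bar X-\mathbb E\bar X|>t\}\le2e^{-2nt^2/b^2}.\tag{1}$$

## III. The Algorithms and Main Results

Given $v_k$, an iteration of EVL performs three steps with fresh independent samples.

1. Draw $s_1,\dots,s_N\sim\mu$. Call their empirical measure $\hat\mu$.
2. Draw $X^{n,a}_1,\dots,X^{n,a}_M\sim Q(\cdot|s_n,a)$ and set
$$y_n=\min_a\Big\{c(s_n,a)+\frac\gamma M\sum_{m=1}^M v_k(X^{n,a}_m)\Big\}.$$
3. Fit $v_{k+1}$ to the pairs $(s_n,y_n)$.

As in [1, Section III], we assume throughout that $|v_k|\le V$ for all $k$. Errors are measured under a distribution $\rho$.

**Assumption 1.** The coefficients
$$c_{\rho,\mu}(m)=\sup_{\pi_1,\dots,\pi_m}\big\|d(\rho Q^{\pi_1}\cdots Q^{\pi_m})/d\mu\big\|_\infty$$
are well defined, and $C_{\rho,\mu}=\sum_{m\ge0}\gamma^mc_{\rho,\mu}(m)$ is finite.

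Note that $C_{\rho,\mu}\ge1$.

### A. Random parametric basis functions

Fix a distribution $\nu$ on $\Theta$, measurable features with $|\phi(s;\theta)|\le1$, and $C>0$. The class called $\mathcal F(\Theta)$ in [1] is
$$\mathcal F=\Big\{\int\omega(\theta)\phi(\cdot;\theta)\,\nu(d\theta):|\omega|\le C\Big\}.$$
Step 3 draws $\theta_1,\dots,\theta_J\sim\nu$, sets $\phi_j=\phi(\cdot;\theta_j)$, and minimizes $\sum_n|w(s_n)-y_n|^p$ over
$$\widehat{\mathcal F}=\Big\{w=\sum_{j=1}^J\alpha_j\phi_j:\ |\alpha_j|\le C/J\Big\}.$$

For $p\in\{1,2\}$, $\varepsilon>0$ and $\delta\in(0,1)$, the parameters of [1] are $\bar v=V/\varepsilon$, $\tilde\gamma=2(1-\gamma^{K+1})/(1-\gamma)$, and
$$
\begin{aligned}
H_p&=\left\lceil\frac{\log(C_{\rho,\mu}^{1/p}\varepsilon/(2V))}{\log\gamma}\right\rceil,\qquad K_p^*=pH_p,\qquad \delta'=1-(1-\delta/2)^{1/(K_p^*-1)},\\
J_p&=(5C/\varepsilon)^2\big(1+\sqrt{2\log(5/\delta')}\big)^2,\\
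N_p&=2^75^2\,\bar v^{2p}\log\big[40e(J_p+1)\delta^{-1}(10e\bar v^{p})^J\big],\\
M_p&=\tfrac12\bar v^2\log(10N_p|\mathbb A|/\delta').
\end{aligned}
$$
These formulas presuppose $K_p^*\ge2$. Then $\delta'\le\delta/2$, and
$$\delta'\le\frac{-\log(1-\delta/2)}{K_p^*-1}\le\frac{2\delta}{K_p^*}.\tag{2}$$

**Theorem 1.** *Let $p=2$, $J\ge J_2$, $N\ge N_2$, $M\ge M_2$ and $K>H_2$. Then, with probability at least $1-\delta$,*
$$\|v_K-v^*\|_{2,\rho}\le2\tilde\gamma^{1/2}C_{\rho,\mu}^{1/2}(D+2\varepsilon)$$
*in each of the following cases.*

*(a) $D=d_{2,\mu}(T\mathcal G,\mathcal F)$, where $\mathcal G$ is any fixed class containing $v_1,v_2,\dots$.*

*(b) $D=d_{2,\mu}(T\mathcal F,\mathcal F)$ and $J\ge\frac52(C/\varepsilon)^2\log(2e|\mathbb A|)$. This condition follows from $J\ge J_2$ whenever $|\mathbb A|\le10^{35}$.*

*Remarks.*

1. The iteration count printed in [1] is
$$K\ge\log\frac4{1-\delta}+K_p^*\log\frac1\delta.\tag{3}$$
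It implies $K>H_p$ when $\delta\le e^{-1/p}$. For every larger $\delta$ it is insufficient (Example 1).
2. The argument in [1] is for case (a) with $\mathcal G=\mathcal F$, although $\widehat{\mathcal F}$ need not lie in $\mathcal F$. Case (b) gives the printed bound without that premise. Some restriction on $|\mathbb A|$ is then necessary (Example 2).
3. The proof uses only $N\ge800\bar v^2J$, whereas $N_2$ is at least of order $\bar v^4J\log\bar v$.

For $p=1$ we follow two conventions from the proofs of [1, Theorem 16 and Lemma 14]: the fit uses the absolute loss, and the iterates take values in $[0,V]$.

**Theorem 2.** *Let $p=1$, $J\ge J_1$, $N\ge N_1$, $M\ge M_1$ and $K>H_1$. Then, with probability at least $1-\delta$,*
$$\|v_K-v^*\|_{1,\rho}\le2C_{\rho,\mu}(D+2\varepsilon)$$
*if either (a) $D=d_{1,\mu}(T\mathcal G,\mathcal F)$ with $\mathcal G$ as above, or (b) $D=d_{1,\mu}(T\mathcal F,\mathcal F)$ and, in addition, $J\ge90(C/\varepsilon)^2\log(2e|\mathbb A|)$.*

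For iterates of both signs, the same proof works with $M\ge4M_1$.

### B. Non-parametric approximation in an RKHS

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $\mathsf K$. Put $\mathsf K_s=\mathsf K(s,\cdot)$, $\kappa=\sup_s\mathsf K(s,s)^{1/2}$, and $\Lambda f=\int f(s)\mathsf K_s\,\mu(ds)$. Step 3 now minimizes
$$\frac1N\sum_n(w(s_n)-y_n)^2+\lambda\|w\|_{\mathcal H}^2 .$$

**Assumption 2.** For every iterate $v_k$, the regression function $g(s)=\mathbb E[y_n\mid v_k,\,s_n=s]$ equals $\Lambda\alpha$ for some $\alpha$ with $\|\alpha\|_{2,\mu}\le R$.

In [1], the uniform bound $R$ is implicit in an unspecified constant $C_{\mathsf K}$. We may take any $C_{\mathsf K}\ge6\kappa V+R/2$. Let $K^*_\infty=\lceil\log(\varepsilon/(4V))/\log\gamma\rceil\ge2$, and define $\delta'$ from it as before. With $\tau=\varepsilon(1-\gamma)/4$ and $\ell=\log(4/\delta')$, the parameters of [1] are
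$$\lambda=\Big(\frac{\ell^2}N\Big)^{1/3},\qquad N_\infty=\Big(\frac{C_{\mathsf K}\kappa}\tau\Big)^6\ell^2,\qquad M_\infty=\frac{10V^2}{\tau^2}\log\frac{2|\mathbb A|\gamma(2V-\tau)}{\tau(2-\gamma)}.$$

**Theorem 3.** *Under Assumption 2, let $N\ge N_\infty$, $M\ge M_\infty$ and $K\ge K^*_\infty$. Then $\|v_K-v^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

Here (3) implies $K\ge K_\infty^*$ for $\delta\le1/e$, and is insufficient for larger $\delta$.

## IV. Analysis

Since the iterates are bounded, only the last few residuals $e_k=v_{k+1}-Tv_k$ matter.

**Lemma 4.** *Let $1\le H\le K$ and $\Gamma=\sum_{m=0}^{H-1}\gamma^m$. If $\|e_k\|_{p,\mu}\le r$ for $K-H\le k<K$, then*
$$\|v_K-v^*\|_{p,\rho}\le\Gamma^{1-1/p}C_{\rho,\mu}^{1/p}\,r+2V\gamma^H .$$
*With supremum norms throughout, the bound is $\Gamma r+2V\gamma^H$.*

*Proof.* Let $\pi_k(s)$ be an action maximizing $Q_a|v_k-v^*|(s)$. Then
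$$|v_{k+1}-v^*|\le|e_k|+|Tv_k-Tv^*|\le|e_k|+\gamma Q^{\pi_k}|v_k-v^*|.$$
Applying this $H$ times gives
$$|v_K-v^*|\le\sum_{m=0}^{H-1}\gamma^mQ^{\pi_{K-1}}\cdots Q^{\pi_{K-m}}|e_{K-1-m}|+2V\gamma^H,$$
which settles the supremum norm. By Jensen's inequality and Assumption 1, term $m$ has $\mathcal L_{p,\rho}$ norm at most $\gamma^mc_{\rho,\mu}(m)^{1/p}r$. Sum these bounds using Hölder's inequality. ∎

### A. One iteration, by rounding to a vertex

**Lemma 5.** *(i) Let $Z_1,\dots,Z_N$ be arbitrarily dependent, with $\Pr\{|Z_n|>t\}\le Ae^{-\beta t^2}$ for all $t\ge0$, where $A\ge1$. Then*
$$\Pr\Big\{\frac1N\sum_nZ_n^2>t^2\Big\}\le eA\,e^{-\beta t^2}.$$

*(ii) If $h$ is fixed, $|h|\le b$ and $p\in\{1,2\}$, then*
$$\Pr\big\{\big|\|h\|_{p,\hat\mu}-\|h\|_{p,\mu}\big|>t\big\}\le2e^{-Nt^2/b^2}.$$

*Proof.* (i) We may assume $x:=\beta t^2\ge1$. On the event in question, $\frac1N\sum_n(\beta Z_n^2-x+1)_+\ge1$. The expectation of this average is at most $\int_{x-1}^\infty Ae^{-z}dz=eAe^{-x}$.

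(ii) For $p=1$, use (1). For $p=2$, apply Hoeffding's inequality to $h^2/b^2$, and note that $\log z\ge1-1/z$ gives
$$\mathrm{kl}(x,m)\ge2x\big(1-\sqrt{m/x}\big)+(m-x)=(\sqrt x-\sqrt m)^2.\qquad∎$$

Write $[w]$ for the truncation of $w$ to $[-V,V]$. Truncation leaves the iterates unchanged.

**Lemma 6.** *Let $p\in\{1,2\}$, $\varepsilon\le V$, $L\ge2$, and*
$$J\ge50(C/\varepsilon)^2L,\qquad N\ge800\bar v^2J,\qquad M\ge\tfrac12\bar v^2(L+\log|\mathbb A|).\tag{4}$$
*Fix $v$ with values in a subinterval of $[-V,V]$ of length $pV$. Let $w$ be the result of one iteration from $v$. With probability at least $1-15e^{-L}$,*
$$\|[w]-Tv\|_{p,\mu}\le d_{p,\mu}(Tv,\mathcal F)+2.6\,\varepsilon .$$

*Proof.* Put $g=Tv$, and drop $p$ from the norms. By passing along a minimizing sequence, it suffices to fix $f=\int\omega\phi\,d\nu\in\mathcal F$ and prove the bound with $\|f-g\|_\mu$ in place of the distance. If $C\le\varepsilon$, the bound follows from $|w-f|\le2C$. So assume $C>\varepsilon$, which gives $J\ge L$.

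Let $\hat f=\frac1J\sum_j\omega(\theta_j)\phi_j\in\widehat{\mathcal F}$. Call the $2^J$ functions $\frac CJ\sum_j\pm\phi_j$ *vertices*. We identify a function with its vector of sampled values when taking empirical norms. Consider three events.

- **(E1)** $\|y-g\|_{\hat\mu}\le p\varepsilon$.
- **(E2)** $\|\hat f-f\|_{\hat\mu}\le\varepsilon/5$.
- **(E3)** $\big|\|h-g\|_{\hat\mu}-\|h-g\|_\mu\big|\le\varepsilon/10$ for $h=f$, and for $h=[u]$ with $u$ any vertex.

*Probability of the events.* Given the states, (1) yields
$$\Pr\{|y_n-g(s_n)|>t\}\le2|\mathbb A|e^{-2Mt^2/(pV)^2},\qquad \Pr\{|\hat f(s_n)-f(s_n)|>t\}\le2e^{-Jt^2/(2C^2)}.$$
By Lemma 5(i) and (4), each of (E1) and (E2) fails with probability at most $2e\cdot e^{-L}$. Given the features, Lemma 5(ii) shows that (E3) fails with probability at most
$$2^{J+1}e^{-N\varepsilon^2/(400V^2)}+2e^{-N\varepsilon^2/(400\max(C,V)^2)}\le2^{J+1}e^{-2J}+2e^{-L}\le4e^{-L}.$$
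The total is below $15e^{-L}$. Assume from now on that all three events hold.

*The fit is good on the sample.* We have
$$\|w-g\|_{\hat\mu}\le\|\hat f-g\|_{\hat\mu}+\tfrac2p\|y-g\|_{\hat\mu}.$$
For $p=1$, this follows from $\|w-y\|_{\hat\mu}\le\|\hat f-y\|_{\hat\mu}$. For $p=2$, let $P$ be the Euclidean projection onto the convex set of sampled values of $\widehat{\mathcal F}$. Then $w=Py$, $\|Py-Pg\|_{\hat\mu}\le\|y-g\|_{\hat\mu}$ and $\|Pg-g\|_{\hat\mu}\le\|\hat f-g\|_{\hat\mu}$. In both cases (E1)–(E3) give
$$\|w-g\|_{\hat\mu}\le\|f-g\|_\mu+2.3\,\varepsilon.\tag{5}$$

*Rounding transfers this to $\mu$.* Write $w=\sum_j\alpha_j\phi_j$. Replace each $\alpha_j$, independently, by a random element of $\{\pm C/J\}$ with mean $\alpha_j$. The resulting vertex $u$ satisfies $\mathbb E(u(s)-w(s))^2\le C^2/J$ at every state $s$. Hence some vertex satisfies
$$\|u-w\|_\mu+\|u-w\|_{\hat\mu}\le2C/\sqrt J\le\varepsilon/5 .$$
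Truncation is 1-Lipschitz and fixes $g$, so by (E3),
$$
\begin{aligned}
\|[w]-g\|_\mu&\le\|u-w\|_\mu+\|[u]-g\|_{\hat\mu}+\varepsilon/10\\
&\le\|w-g\|_{\hat\mu}+0.3\,\varepsilon .
\end{aligned}
$$
Combine this with (5). ∎

### B. Proofs of Theorems 1, 2 and 3

*Proof of Theorems 1 and 2.* If $\varepsilon>V$, both bounds exceed $2V$ and there is nothing to prove. Otherwise take $L=\log(32/\delta')$ and $H=H_p$. Conditions (4) hold because
$$\big(1+\sqrt{2\log(5/\delta')}\big)^2\ge2\log(5/\delta')+5\ge2L,\qquad N_p\ge3200\bar v^2J,\qquad 10N_p\ge32.$$

(a) Apply Lemma 6, conditionally on the past, to each $v_k$ with $K-H\le k<K$. These iterates lie in $\mathcal G$, since $K>H$. Outside an event of probability $15He^{-L}$, all $H$ residuals have norm at most $D+2.6\varepsilon$. As $2V\gamma^H\le C_{\rho,\mu}^{1/p}\varepsilon$ and $1\le\Gamma\le\tilde\gamma/2$, Lemma 4 gives
$$\|v_K-v^*\|_{p,\rho}\le(\tilde\gamma/2)^{1-1/p}C_{\rho,\mu}^{1/p}(D+3.6\,\varepsilon).\tag{6}$$
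This is stronger than claimed. By (2), even $16He^{-L}=H\delta'/2$ is at most $\delta$.

(b) Apply also Lemma 7 (Appendix A) to the features that produced each of these $H$ iterates. The total failure probability is at most $16He^{-L}\le\delta$. Each $d_{p,\mu}(Tv_k,\mathcal F)$ is then at most $D+1.9\varepsilon$ for $p=2$, and at most $D+0.4\varepsilon$ for $p=1$. So (6) holds with $3.6$ replaced by $5.5<4\sqrt2$ and by $4$, respectively, which gives the stated bounds.

Finally, $L\ge\log64$, so $|\mathbb A|\le10^{35}$ implies $\log(2e|\mathbb A|)\le20L$. The condition in Theorem 1(b) then follows from (4). ∎

*Proof of Theorem 3.* We may assume $\varepsilon<2V$. By Lemma 8 (Appendix B) and (2), the last $K_\infty^*$ residuals all have supremum norm at most $2\tau$, except with probability $K^*_\infty\delta'/4\le\delta$. Lemma 4 bounds the error by $2\tau/(1-\gamma)+2V\gamma^{K^*_\infty}\le\varepsilon$. ∎

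## V. Examples

Both examples have $\gamma=c_{\max}=1/2$ and $V=C=1$, so all iterates are bounded by $V$.

**Example 1 (low confidence).** Take one state, one action, cost $1/2$, $\phi\equiv1$ and $v_0=0$. Then $T\mathcal F\subset\mathcal F$, and the error after $K$ steps is exactly $2^{-K}$. Fix $\delta>e^{-1/p}$ and take the least $K$ allowed by (3). As $\varepsilon\to0$, the error has order $\varepsilon^{p\log(1/\delta)}$. The exponent is below one, while the printed bound is $O(\varepsilon)$.

With $\mathsf K\equiv1$, the kernel algorithm has $v_{k+1}=Tv_k/(1+\lambda)$ and error at least $2^{-K}$. It fails in the same way for $\delta>1/e$.

**Example 2 (many actions).** We show that Theorem 1(b) is false without a condition on $|\mathbb A|$. Take $\varepsilon=10^{-3}$ and $\delta=1/4$. Fix $J\ge J_2$ and $N\ge N_2$, computed with $C_{\rho,\mu}=8$. Neither threshold depends on $\mathbb A$.

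Let $\nu$ be uniform on $\Theta=\{1,\dots,q\}$, with $q$ large. Define the model as follows.

- The states are $x_0,x_1,z$ and the elements of $B=\Theta^J$. The action set is $B$.
- From $x_1$, action $b$ leads to state $b$. Every other transition leads to $z$.
- The cost is $1/2$ at $x_0$ and $x_1$, and zero elsewhere.
- $\rho$ is the point mass at $x_0$. The measure $\mu$ gives mass $1/4$ to each of $x_0,x_1,z$ and spreads the rest uniformly on $B$.
- $\phi(\cdot;\theta)$ equals $1$ at $x_0$ and $x_1$, equals $-1$ at tuples containing $\theta$, and is zero elsewhere.

Then $C_{\rho,\mu}=8$ and $v^*(x_0)=1/2$. Members of $\mathcal F$ have modulus at most $J/q$ on $B$. Comparing $Tf$ with $\frac12\int\phi\,d\nu$ gives $d_{2,\mu}(T\mathcal F,\mathcal F)\le J/(2q)$. For large $q$, the printed bound would therefore give $t_K:=v_K(x_0)\ge0.45$ with probability at least $3/4$, for every large $K$.

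However, $v_K$ equals $-t_K$ at the tuple of its own parameters. Hence $Tv_K(x_1)\le(1-t_K)/2$, while $Tv_K(x_0)=1/2$. For large $q$, both of the following hold in the next iteration with probability at least $3/4$.

- All new features vanish at all sampled points of $B$. This fails with probability at most $NJ^2/q$.
- The state $x_1$ is drawn at least $N/5$ times, and $x_0$ at most $2N/5$ times. This follows from (1).

The transitions are deterministic, so $t_{K+1}$ is then an average of $Tv_K(x_0)$ and $Tv_K(x_1)$, with weight at least $1/3$ on the latter. Thus $t_K\ge0.45$ forces $t_{K+1}\le1/2-t_K/6\le0.425$. Three events of probability at least $3/4$ must intersect, so the printed bound fails at $K$ or at $K+1$.

## VI. Conclusion

The guarantees for EVL with random basis functions rest on two observations. The vertices of the weight cube approximate the whole fitting class to the required accuracy, and bounded iterates forget all but their last few errors. The resulting proof also lowers the number of sampled states needed for the $\mathcal L_2$ bound to $O(\bar v^2J)$.

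## Appendix

The supplements use three textbook facts [16, Chapters 2, 6 and 11].

- *Maximal inequality.* If each of $\xi_1,\dots,\xi_m$ is a centered average of $n$ independent variables in $[-b,b]$, then $\mathbb E\max_i\xi_i\le b\sqrt{2\log(m)/n}$.
- *Bounded differences.* If changing one of $n$ independent inputs changes $Z$ by at most $b$, then $Z\le\mathbb EZ+b\sqrt{nL/2}$ with probability at least $1-e^{-L}$.
- *Symmetrization and contraction.* For i.i.d. $X_j$, independent uniform signs $\sigma_j$, and a countable uniformly bounded family of functions $u$,
$$\mathbb E\sup_u\sum_j\big(|u(X_j)|-\mathbb E|u(X_j)|\big)\le2\,\mathbb E\sup_u\sum_j\sigma_ju(X_j).$$

### A. Bellman error of the sampled class

**Lemma 7.** *Let $p\in\{1,2\}$ and $J\ge50(C/\varepsilon)^2L$. With probability at least $1-e^{-L}$,*
$$d_{p,\mu}(T\widehat{\mathcal F},\mathcal F)\le d_{p,\mu}(T\mathcal F,\mathcal F)+C\sqrt{8\log(2e|\mathbb A|)/J}+\varepsilon/10 .$$

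*Proof.* Regard $Qh=(Q_ah)_a$ as an element of $\mathcal L_{2,\mu}^{\mathbb A}$, with norm $\|(h_a)_a\|=\|\max_a|h_a|\|_{2,\mu}$. Since $\|Tw-Tf\|_{p,\mu}\le\|Qw-Qf\|$, it suffices to bound the distance from $Qw$ to $Q\mathcal F$ for all $w\in\widehat{\mathcal F}$.

Put $\psi_j=Q\phi_j$, so $\|\psi_j\|\le1$. A continuous linear functional $u$ has supremum $C\,\mathbb E|u(\psi_1)|$ on the convex set $Q\mathcal F$, and supremum $\frac CJ\sum_j|u(\psi_j)|$ on $Q\widehat{\mathcal F}$. By Hahn–Banach, the distance is at most $CZ$, where
$$Z=\sup_{\|u\|\le1}\Big(\frac1J\sum_j|u(\psi_j)|-\mathbb E|u(\psi_1)|\Big).$$
The dual space is separable, so countably many $u$ suffice. Symmetrization and contraction give $\mathbb EZ\le2\,\mathbb E\|\frac1J\sum_j\sigma_j\psi_j\|$. At each state, (1) yields
$$\mathbb E\max_a\Big(\frac1J\sum_j\sigma_jQ_a\phi_j(s)\Big)^2\le\int_0^\infty\min\{1,2|\mathbb A|e^{-Jx/2}\}\,dx=\frac{2\log(2e|\mathbb A|)}J.$$
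Hence $\mathbb EZ\le\sqrt{8\log(2e|\mathbb A|)/J}$. Changing one $\theta_j$ changes $Z$ by at most $1/J$. So, with probability at least $1-e^{-L}$, we have $C(Z-\mathbb EZ)\le C\sqrt{L/(2J)}\le\varepsilon/10$. ∎

### B. One iteration in the RKHS

**Lemma 8.** *In the setting of Theorem 3, let $\varepsilon<2V$. Given $v=v_k$, the next iterate $w$ satisfies $\|w-Tv\|_\infty\le2\tau$ with probability at least $1-\delta'/4$.*

*Proof.* Let $g=\Lambda\alpha$ be the regression function. Note that $\tau<V/2$, $\ell>2$ and $\kappa C_{\mathsf K}\sqrt\lambda\le\tau$.

*Simulation bias.* The difference $y_n-Tv(s_n)$ lies between the smallest and largest of the $|\mathbb A|$ simulation errors. The maximal inequality gives
$$\|g-Tv\|_\infty\le\min\big\{2\gamma V,\ V\sqrt{2\log(|\mathbb A|)/M}\big\}.$$
This is at most $\tau$ if $\tau\ge2\gamma V$ or $|\mathbb A|=1$. Otherwise the argument of the logarithm in $M_\infty$ is at least $\frac34|\mathbb A|\ge|\mathbb A|^{1/5}$. Then $M\ge2(V/\tau)^2\log|\mathbb A|$, and the bias is again at most $\tau$.

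*Regularization bias.* We have $\langle\Lambda f,h\rangle_{\mathcal H}=\int fh\,d\mu$, so $\Lambda$ is positive on $\mathcal H$. Let $h=\lambda(\Lambda+\lambda)^{-1}g$ and $g_\lambda=g-h$. Pairing $(\Lambda+\lambda)h=\lambda\Lambda\alpha$ with $h$ gives
$$\|h\|_{2,\mu}^2+\lambda\|h\|_{\mathcal H}^2=\lambda\int\alpha h\,d\mu\le\|h\|_{2,\mu}^2+\lambda^2R^2/4 .$$
Thus $\|h\|_{\mathcal H}\le R\sqrt\lambda/2$. Since $\|\cdot\|_\infty\le\kappa\|\cdot\|_{\mathcal H}$, we also get $|g_\lambda|\le V+\tau\le2V$.

*Sampling error.* The i.i.d. vectors $\zeta_n=(y_n-g_\lambda(s_n))\mathsf K_{s_n}$ have norm at most $3\kappa V$ and mean $\Lambda h=\lambda g_\lambda$. Define $\hat\Lambda$ like $\Lambda$, with $\hat\mu$ in place of $\mu$. The normal equation $(\hat\Lambda+\lambda)w=\frac1N\sum_ny_n\mathsf K_{s_n}$ becomes
$$(\hat\Lambda+\lambda)(w-g_\lambda)=\frac1N\sum_n(\zeta_n-\mathbb E\zeta_n).$$
By independence, the right side has expected norm at most $3\kappa V/\sqrt N$. By bounded differences, with probability at least $1-e^{-\ell}=1-\delta'/4$, its norm is at most
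$$3\kappa V(1+\sqrt{2\ell})/\sqrt N\le6\kappa V\ell/\sqrt N=6\kappa V\lambda^{3/2}.$$
As $\hat\Lambda$ is positive, $\|w-g_\lambda\|_{\mathcal H}\le6\kappa V\sqrt\lambda$. Therefore $\|w-g\|_\infty\le\kappa C_{\mathsf K}\sqrt\lambda\le\tau$. Adding the simulation bias completes the proof. ∎
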